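\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
An Elementary Proof of Strict Dissipativity for Detectable LQ Problems at a KKT Steady State
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Li and Guglielmi proved that a convexly constrained discrete-time LQ problem, with positive semi-definite state weight and positive definite control weight, is strictly pre-dissipative at a steady state satisfying the KKT conditions if no unobservable eigenvalue has modulus one, and strictly dissipative there if it is detectable. We give a short self-contained proof of both statements, based on a rank-one correction of the storage function. The measure turnpike property follows if the problem is detectable or the state set is bounded, provided that state and control can be steered to the steady state at a uniform exponential rate. An example shows that steering the state alone is not enough.
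\end{abstract}

\section{Introduction}
An Optimal Control Problem (OCP) has the turnpike property if its solutions spend all but a bounded amount of time near a fixed reference, however long the horizon. The phenomenon was discovered in economic growth models \cite{Ramsey,VonNeumann} and is now a standard tool in optimal and model predictive control; see the surveys \cite{FG,TZ}.

A convenient way to establish it is through dissipativity in the sense of Willems \cite{Willems}, since a strict dissipation inequality and a reachability condition together yield the turnpike \cite{Gruene2013}. For linear dynamics and a strictly convex cost, a Lagrange multiplier of the steady state problem provides a linear storage function \cite{Diehl,Damm}. For Linear Quadratic (LQ) problems whose state weight is only semi-definite, a quadratic term must be added. Gr\"une and Guglielmi \cite{GG} showed that such a term exists when no unobservable eigenvalue lies on the unit circle, and that it can be taken positive definite under detectability. Hilbert space versions are studied in \cite{GPS}.

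Li and Guglielmi \cite[Theorem 7]{LG} extended this result to steady states which satisfy the KKT conditions and may lie on the boundary of a convex constraint set. Their proof imports the quadratic term from \cite[Theorem 6.1]{GG}, and this is where the difficulty lies. The usual construction separates the observable from the unobservable dynamics, splits the latter into stable and antistable parts, solves a matrix equation for each part, and combines the solutions with suitable weights. One can instead move eigenvalues by output injection and then solve a Lyapunov equation; compare the Lyapunov test for detectability \cite{Hespanha}. A third route uses the Kalman--Yakubovich--Popov lemma or semidefinite duality \cite{Rantzer,BV}.

This paper proves the theorem of Li and Guglielmi in full without any of these tools. We show that, as long as the dissipation form has a kernel, a rank-one correction of the storage function makes the kernel smaller. The correction has the sign of $1-|\gamma|^2$, where $\gamma$ is zero or an unobservable eigenvalue, so one argument gives both halves of the theorem. It needs the existence of an eigenvalue, a dimension count, and the scalar identity
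\begin{equation}\label{identity}
(1-|\gamma|^2)(|a|^2-|b|^2)=|a-\bar\gamma b|^2-|b-\gamma a|^2,
\end{equation}
which holds for all $a,b,\gamma\in\CC$ because the cross terms on the right cancel.

The ingredients are classical. Identity \eqref{identity} underlies Blaschke factors, and hence the flipping of zeros in spectral factorization \cite{FP}. Successive reduction of a kernel is reminiscent of facial reduction \cite{BW}, which is related to invariant zeros in \cite{WS}. Our use of the multipliers is that of \cite{Diehl,Damm,LG}. The contribution is the proof of Lemma \ref{key}, which we have not found in the literature.

Section \ref{setting} fixes the problem and the terminology. Section \ref{steady} proves the lemma and introduces the optimal steady state. Section \ref{main} proves the theorem and deduces the measure turnpike property. For this consequence our stabilizability assumption bounds the control as well as the state. It is equivalent to the assumption in \cite{LG} when the input matrix is injective, and is stronger in general. Of the two closing examples, the first illustrates the construction and the second shows that \cite[Corollary 11]{LG} fails under the weaker assumption.

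\section{Mathematical setting}\label{setting}
Given $N\geq1$ and $x_0\in\R^n$, the constrained OCP is
\begin{equation}\label{ocp}
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i=0}^{N-1}\ell(x(i),u(i))\\
\text{subject to}\quad&x(i+1)=Ax(i)+Bu(i),\\
&(x(i),u(i))\in S,\quad 0\leq i<N,\\
&x(0)=x_0,\quad x(N)\in X.
\end{aligned}
\end{equation}
Here $S=\{g\leq0\}$ for a convex function $g:\R^n\times\R^m\to\R$, and $X$ is the projection of $S$ onto $\R^n$. The stage cost is
\begin{align*}
\ell(x,u)&=q(x,u)+2z^Tx+2v^Tu+c,\\
q(x,u)&=\|Cx\|^2+\|Ku\|^2.
\end{align*}
All data are real, $K\in\R^{m\times m}$ is invertible, and $\|\cdot\|$ is the Euclidean norm. Thus the state weight $C^TC$ is an arbitrary positive semi-definite matrix, and the control weight $K^TK$ is an arbitrary positive definite one. A control, on a finite or infinite horizon, is \emph{admissible} if it satisfies the constraints. A \emph{steady state} is a point $(x_e,u_e)\in S$ with $Ax_e+Bu_e=x_e$.

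\begin{defn}
Problem \eqref{ocp} is \emph{strictly pre-dissipative} at a steady state $(x_e,u_e)$ if
\begin{multline}\label{diss}
\ell(x,u)-\ell(x_e,u_e)+V(x)-V(Ax+Bu)\\
\geq\alpha(\|(x-x_e,u-u_e)\|),\quad\forall(x,u)\in S,
\end{multline}
for some $V:\R^n\to\R$ that is bounded on bounded sets and some continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. It is \emph{strictly dissipative} there if the storage function $V$ can also be chosen bounded from below on $X$.
\end{defn}

\begin{defn}
Problem \eqref{ocp} has the \emph{measure turnpike property} at $(x_e,u_e)$ on $X_{\mathrm{tp}}\subset X$ if, for each $\eps>0$, the number of indices $0\leq i<N$ with
\begin{equation*}
\|(x^*(i)-x_e,u^*(i)-u_e)\|^2>\eps
\end{equation*}
is bounded uniformly over all horizons $N$, all $x_0\in X_{\mathrm{tp}}$, and all corresponding optimal pairs $(x^*,u^*)$.
\end{defn}

\section{Constrained optimal steady state}\label{steady}
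Both the optimal steady state and the storage function are governed by the following spectral notion.

\begin{defn}
A number $\gamma\in\CC$ is an \emph{unobservable eigenvalue} of $(A,C)$ if $Ax=\gamma x$ and $Cx=0$ for some $x\in\CC^n\setminus\{0\}$. The pair is \emph{detectable} if every such $\gamma$ satisfies $|\gamma|<1$.
\end{defn}

\begin{rem}
If detectability is defined by the stability of some $A+LC$, the above condition follows at once from $(A+LC)x=\gamma x$. Complex eigenvectors must be allowed, although \cite[Definition 3]{LG} writes $\R^n$. Indeed, a quarter turn $A$ of the plane has no real eigenvector, but for $\ell=\|u\|^2$ its periodic orbits of zero cost rule out \eqref{diss} near the origin.
\end{rem}

For a function $W$ of the state, put
\begin{equation*}
D_W(x,u):=q(x,u)+W(x)-W(Ax+Bu).
\end{equation*}

\begin{lem}\label{key}
Suppose that no unobservable eigenvalue of $(A,C)$ has modulus one. Then there is a quadratic form $W$ on $\R^n$ such that $D_W$ is positive definite on $\R^n\times\R^m$. If $(A,C)$ is detectable, $W$ can be chosen positive definite.
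\end{lem}
\begin{proof}
We work over $\CC$. Consider the Hermitian forms $W$ on $\CC^n$ for which $D_W\geq0$ and the kernel (that is, the zero set) of $D_W$ is $Z\times\{0\}$ for a subspace $Z\subset\ker C$. In the detectable case, require also $W\geq0$. The form $W=0$ qualifies, since $K$ is invertible. Choose a qualifying $W$ with $\dim Z$ minimal, and suppose that $Z\neq\{0\}$.

There is a number $\gamma$, either zero or an unobservable eigenvalue, such that
\begin{equation}\label{notin}
Z\not\subset(A-\gamma I)Z.
\end{equation}
Indeed, if $AZ\neq Z$, then $\gamma=0$ works because $\dim AZ\leq\dim Z$. If $AZ=Z$, let $\gamma$ be an eigenvalue of $A|_Z$. Then $\dim(A-\gamma I)Z<\dim Z$, and $\gamma$ is unobservable because $Z\subset\ker C$. In both cases $d:=1-|\gamma|^2$ is nonzero, and it is positive if $(A,C)$ is detectable.

By \eqref{notin}, some linear functional $f$ on $\CC^n$ vanishes on $(A-\gamma I)Z$ but not on all of $Z$. Regard
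\begin{equation*}
a:=f(x),\qquad b:=f(Ax+Bu)
\end{equation*}
as linear functions of $(x,u)$. Then $b-\gamma a$ vanishes on $Z\times\{0\}$. As $D_W$ is positive definite modulo this subspace, $\eps|b-\gamma a|^2\leq\frac12D_W$ for some $\eps>0$. Set $W':=W+\eps d|f|^2$. By \eqref{identity},
\begin{align*}
D_{W'}&=D_W-\eps|b-\gamma a|^2+\eps|a-\bar\gamma b|^2\\
&\geq\tfrac12D_W+\eps|a-\bar\gamma b|^2\geq0.
\end{align*}
On $Z\times\{0\}$ we have $a-\bar\gamma b=d\,f(x)$, so the kernel of $D_{W'}$ lies in $(Z\cap\ker f)\times\{0\}$. Also $W'\geq W\geq0$ in the detectable case. This contradicts the minimality of $\dim Z$.

Hence $D_W$ is positive definite. It remains so when a small positive multiple of $\|x\|^2$ is added to $W$, and in the detectable case this makes $W$ positive definite. Restricting to real vectors finishes the proof.
\end{proof}

On the subspace $\{Ax+Bu=x\}$ we have $q=D_W$. Under the hypothesis of Lemma \ref{key}, $\ell$ is therefore strictly convex and coercive on this subspace. So, if the closed convex set of steady states is nonempty, $\ell$ has a unique minimizer on it, called the \emph{constrained optimal steady state}.

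A steady state $(x_e,u_e)$ satisfies the \emph{KKT conditions} if there are $\lambda\in\R^n$, $\mu\geq0$, and a subgradient $\nu\in\R^{n+m}$ of $g$ at $(x_e,u_e)$ such that
\begin{equation}\label{KKT}
\begin{gathered}
\nabla\ell(x_e,u_e)+[A-I\ \ B]^T\lambda+\mu\nu=0,\\
\mu g(x_e,u_e)=0.
\end{gathered}
\end{equation}

\section{Main results}\label{main}
\begin{thm}[Li and Guglielmi]\label{dissthm}
Suppose that no unobservable eigenvalue of $(A,C)$ has modulus one, and that the constrained optimal steady state $(x_e,u_e)$ satisfies \eqref{KKT}. Then problem \eqref{ocp} is strictly pre-dissipative at $(x_e,u_e)$. If $(A,C)$ is detectable, it is strictly dissipative there.
\end{thm}
\begin{proof}
Take $W$ from Lemma \ref{key} and $s>0$ such that $D_W\geq s\|\cdot\|^2$. Define
\begin{equation*}
V(x):=W(x-x_e)-\lambda^Tx.
\end{equation*}
Let $(x,u)\in S$, $x^+:=Ax+Bu$ and $\zeta:=(x-x_e,u-u_e)$. Then $[A\ \ B]\zeta=x^+-x_e$ and $[A-I\ \ B]\zeta=x^+-x$. Expanding $\ell$ at $(x_e,u_e)$ and using \eqref{KKT} gives
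\begin{equation*}
\ell(x,u)-\ell(x_e,u_e)=q(\zeta)-\lambda^T(x^+-x)-\mu\nu^T\zeta.
\end{equation*}
Moreover, $\mu\nu^T\zeta\leq\mu g(x,u)-\mu g(x_e,u_e)\leq0$. Therefore
\begin{multline*}
\ell(x,u)-\ell(x_e,u_e)+V(x)-V(x^+)\\
=D_W(\zeta)-\mu\nu^T\zeta\geq s\|\zeta\|^2,
\end{multline*}
which is \eqref{diss} with $\alpha(r)=sr^2$. The polynomial $V$ is bounded on bounded sets. In the detectable case its quadratic part is positive definite, so it is bounded from below on $\R^n$.
\end{proof}

To pass from dissipativity to the turnpike, we need to reach the steady state at bounded cost.

\begin{assumption}\label{stab}
There are $M_0,\rho>0$ such that every $x_0\in X_{\mathrm{tp}}$ has an admissible infinite-horizon control $u$, with trajectory $x$, satisfying
\begin{equation}\label{decay}
\|(x(i)-x_e,u(i)-u_e)\|\leq M_0e^{-\rho i},\quad\forall i\geq0.
\end{equation}
\end{assumption}

\begin{rem}
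Assumption A of \cite{LG} imposes this bound on $x(i)-x_e$ only. If $B$ is injective, as in both examples of that paper, the two assumptions are equivalent, because
\begin{equation*}
B(u(i)-u_e)=x(i+1)-x_e-A(x(i)-x_e).
\end{equation*}
For general $B$ they differ; see Example \ref{counter}.
\end{rem}

\begin{cor}\label{turnpike}
Suppose that the constrained optimal steady state $(x_e,u_e)$ satisfies \eqref{KKT}, that Assumption \ref{stab} holds, and that either
\begin{enumerate}
\item[(a)] $X$ is bounded and no unobservable eigenvalue of $(A,C)$ has modulus one, or
\item[(b)] $(A,C)$ is detectable.
\end{enumerate}
Then problem \eqref{ocp} has the measure turnpike property at $(x_e,u_e)$ on $X_{\mathrm{tp}}$.
\end{cor}
\begin{proof}
We use the standard summation argument \cite{Gruene2013}, with $V$ and $s$ from the proof of Theorem \ref{dissthm}. In both cases $V$ is bounded from below on $X$. It is bounded from above on $X_{\mathrm{tp}}$, since this set is bounded by \eqref{decay} with $i=0$. Let $L$ be a Lipschitz constant of $\ell$ on the closed ball of radius $M_0$ about $(x_e,u_e)$. Comparison with the control in Assumption \ref{stab} shows that the optimal cost is at most $N\ell(x_e,u_e)+LM_0/(1-e^{-\rho})$. Summing \eqref{diss} along an optimal pair now gives
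\begin{multline*}
s\sum_{i=0}^{N-1}\|(x^*(i)-x_e,u^*(i)-u_e)\|^2\\
\leq\frac{LM_0}{1-e^{-\rho}}+\sup_{X_{\mathrm{tp}}}V-\inf_XV=:M.
\end{multline*}
Hence at most $M/(s\eps)$ terms of the sum exceed $\eps$.
\end{proof}

The first example carries out the construction at a boundary steady state. It is a variant of \cite[(3.2)]{GrueneSurvey}.

\begin{example}
Let $x^+=2x+u$, $\ell(x,u)=u^2+2x$, and $g=\max\{-x,\,x-1,\,|u|-2\}$, so that $S=[0,1]\times[-2,2]$. The optimal steady state is $(0,0)\in\partial S$, and \eqref{KKT} holds with $\lambda=0$, $\mu=2$ and $\nu=(-1,0)$. Start from $W=0$ and make the correction in the proof of Lemma \ref{key} with $\gamma=2$, $f(x)=x$ and $\eps=\frac12$. This gives $V(x)=W'(x)=-\frac32x^2$ and
\begin{equation*}
D_{W'}(x,u)=\tfrac12u^2+\tfrac12(3x+2u)^2.
\end{equation*}
The admissible control $u(0)=-2x_0$, $u(i)=0$ for $i\geq1$, reaches the origin in one step. By Corollary \ref{turnpike}(a), the measure turnpike property holds on $X=[0,1]$.
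\end{example}

The second example shows that the control cannot be omitted from \eqref{decay}.

\begin{example}\label{counter}
Let $n=3$, $m=2$, $\ell(x,u)=\|u\|^2$, and
\begin{equation*}
x_1^+=\tfrac12x_1,\qquad x_2^+=\tfrac14x_2,\qquad x_3^+=u_2.
\end{equation*}
Write $t=x_3+u_1$, and let $g$ be the maximum of the convex functions
\begin{equation*}
\sqrt{4x_1^2+(x_2-t)^2}-x_2-t,\quad t-1,\quad\|x\|_\infty-1.
\end{equation*}
Then $S$ is described by
\begin{equation*}
x_1^2\leq tx_2,\quad x_2\geq0,\quad0\leq t\leq1,\quad\|x\|_\infty\leq1.
\end{equation*}
Since $g<0$ at $x=(0,\frac12,0)$, $u=(\frac12,0)$, we have $\partial S=\{g=0\}$, as required in \cite{LG}. The set $X$ is bounded and $A$ is stable, so both (a) and (b) hold. The optimal steady state is the origin, where \eqref{KKT} holds with $\lambda=0$ and $\mu=0$.

Take $X_{\mathrm{tp}}=\{(1,1,0)\}$. The control $u\equiv(1,0)$ is admissible, and its trajectory $x(i)=(2^{-i},4^{-i},0)$ tends to the origin exponentially. However, every trajectory from this initial state has $x_1(i)^2=x_2(i)>0$, so admissibility forces $t=1$ at each step. That is,
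\begin{equation*}
u_1(0)=1,\qquad u_2(i-1)+u_1(i)=1,\quad1\leq i<N.
\end{equation*}
Under these equations the cost is minimized by $u_2(i-1)=u_1(i)=\frac12$ for $1\leq i<N$ and $u_2(N-1)=0$. This control is admissible, hence optimal. Thus $x_3^*(i)=\frac12$ for $1\leq i<N$, and the measure turnpike property at the origin fails.

Consequently, Lemma 10 and Corollary 11 of \cite{LG} need an additional hypothesis, such as \eqref{decay} or injectivity of $B$. The proof of that lemma changes the component of the control in $\ker B$, which may destroy admissibility. Theorem \ref{dissthm} is not affected.
\end{example}

\end{document}
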